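# Beyond Sortability: A Doubly Exponential Query Bound for Pool-Based Comparative Synthesis with Separable Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparative synthesis finds a network design by asking an architect to compare candidates. For convex problems with two metrics and concave target functions, Wang, Li, Jiang, Qiu and Rao showed that one query can discard half of the candidates. We determine how far this extends to $d$ metrics. Our learners compare only members of a given pool, our targets are sums of strictly concave functions of single metrics, and the teacher's optimum lies in the pool.

Let $W=\binom{d}{\lfloor d/2\rfloor}$. First, we construct pools of at most $N$ bandwidth allocations on a *single link*, for every $N\ge 2^W$, on which every randomized learner needs $2^{(1-o(1))W}\log N$ queries. With one more traffic class, all utilities can be taken increasing. Second, we show that $2^{(1+o(1))W}\log N$ queries suffice whenever the feasible metric vectors form a polytope with $2^{o(W)}$ faces, as they do on a single link. Thus the logarithmic dependence on the pool size survives in every dimension, but its best worst-case coefficient is doubly exponential in $d$.

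## 1 Introduction

An architect who cannot write down her objective can often say which of two designs she prefers. Wang et al. [16] built *comparative synthesis* on this observation. Their system precomputes a pool of designs, each optimal for some target function, and asks the query whose answer is sure to discard the most candidates.

They give two convergence rates for the median quality of the result, where quality is the fraction of solutions that the result matches or beats. The general rate after $n$ queries is $2^{-1/(n+1)}$, which is also what the best of $n+1$ random candidates achieves. The faster rate is $1-O(1.5^{-n})$. It rests on a property called *sortability*, which guarantees a query that halves the pool, and which they establish for convex problems with two metrics and concave targets.

This leaves a natural question. *With more than two metrics, does some query still discard a constant fraction of the pool, and how does the constant depend on the number of metrics?* We answer it for separable concave targets, the usual objectives of network utility maximization. Write
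$$W=\binom{d}{\lfloor d/2\rfloor}=\Theta(2^d/\sqrt d).$$
All our results concern learners that compare only pool members, and teachers whose optimum is in the pool. We make the following contributions.

- **A doubly exponential lower bound (§4).** For $d\ge5$ classes sharing one link, we construct $s=2^{(1-o(1))W}$ candidates on which no comparison is sure to discard more than one. For every $n\le(s-3)/2$, some pool limits the median quality of every learner to $1-1/(2n+3)$. In this range, the loss in the general rate is optimal up to a constant factor. Larger pools require $\Omega(s\log(N/s))$ queries. With seven classes, $s=2^{30}$, and the base $1.5$ cannot be replaced even by $1+10^{-8}$.

- **A matching learner (§5).** On any polytope with $F$ faces, $O(F\Lambda\log(F\Lambda)\log N)$ queries find the optimum, where $\Lambda\le2^{(1+o(1))W}$. If each candidate comes with one target, the voting rule of [16] always discards at least a fraction $2^{-(1+o(1))W}/F$ of the candidates. On a single link, both exponents are asymptotically optimal.

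**Scope.** The lower bound is a worst-case statement. Its pool depends on the query budget, and its allocations differ by many orders of magnitude. It does not apply to learners that synthesize new designs outside the pool. The upper bound counts queries, not computation.

## 2 Motivation

**Sharing a link.** Suppose that $d$ traffic classes share a link of unit capacity. The feasible allocations form the simplex
$$\mathrm{Link}_d=\{x\in\mathbb R^d: x\ge0,\ x_1+\dots+x_d\le1\}.$$
A typical objective adds a concave utility for each class, and may subtract a price for the bandwidth used. It then has the form $\sum_k u_k(x_k)$ with each $u_k$ concave. The BW scenario of [16], with targets $\sum_k w_k\log x_k$, is of this kind. It is listed there as not sortable, so only the general rate applies to it.

**Why separable targets?** Concavity alone permits every ranking of a pool. Place the candidates at the vertices of a convex polygon inside $\mathrm{Link}_2$, give them arbitrary distinct values, and let $E$ be the concave envelope of these values. For large $L$, the function $x\mapsto\max_y\big(E(y)-L\|x-y\|\big)$ is concave, takes the given values, and peaks at the best candidate.

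Separability rules this out. If $b$ lies between the optimum $c$ and another allocation $a$ in every coordinate, then moving from $a$ to $b$ cannot hurt. Our task is to measure how much such constraints, together with concavity, can help a learner.

## 3 Pool-Based Comparative Synthesis, Formally

We identify a design with its metric vector. Let $K\subset\mathbb R^d$ be the polytope of feasible vectors. A *pool* is a finite set $P\subset K$, and its members are *candidates*. We write $[q]=\{1,\dots,q\}$ and take $\log$ to base 2.

**Definition 3.1 (Admissible target).** A target $O(x)=\sum_{k=1}^d u_k(x_k)$ is *admissible* for $P$ if

1. each $u_k$ is strictly concave on an open interval $I_k$ that contains the $k$-th coordinate of every candidate, and
2. the maximum of $O$ over $K\cap\prod_k I_k$ is attained at a candidate.

That candidate is unique, and we call it the *optimum* of $O$.

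We do not require the $u_k$ to be increasing; Remark 4.3 treats that case. Strict concavity serves only to handle ties. If a separable concave target with optimum $c\in P$ has no ties on $P$, subtracting a small multiple of $\|x-c\|^2$ makes it admissible and preserves its ranking of $P$.

**Definition 3.2 (Pool-based learner).** The teacher holds an admissible target and answers truthfully. The learner knows $K$ and $P$, and may be randomized. It makes two kinds of queries about candidates:

- Compare$(a,b)$ returns the sign of $O(a)-O(b)$.
- Propose$(a)$ compares $a$ with the running best and keeps the winner.

The learner finally outputs a candidate. The *quality* of the output is the fraction of $P$ that it matches or beats.

This is the setting of the oracle experiments in [16, §5], with the added promise about the optimum. In lower bounds we treat both kinds of queries as comparisons. If a learner finds the optimum with probability less than $1/2$, its median quality is at most $1-1/|P|$.

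**Definition 3.3 (Query complexity).** $Q(K,N)$ is the least $n$ with the following property. For every pool of at most $N$ candidates in $K$, some learner makes at most $n$ queries and, for every admissible target, outputs the optimum with probability at least $1/2$.

**Definition 3.4 (Informativeness).** A *simple Pareto candidate set* (simple PCS) is a pool with one admissible target $O_c$ for each candidate $c$, such that $c$ is the optimum of $O_c$. An answer *discards* $c$ if it contradicts $O_c$. The *informativeness* of Compare$(a,b)$ is the least number of candidates discarded by any of its three answers.

This is the informativeness of [16], specialized to one target per candidate. Our main result is the following.

**Theorem 3.5.** As $d\to\infty$, uniformly in $N\ge2^W$,
$$Q(\mathrm{Link}_d,N)=2^{(1+o(1))W}\log N .$$
The upper bound holds for every polytope in $\mathbb R^d$ with $2^{o(W)}$ faces.

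**Roadmap.** We prove the lower bound in §4 and the upper bound in §5. A counting estimate used in §5 is proved in Appendix A.

## 4 A Doubly Exponential Lower Bound

In our construction, the teacher follows a default ranking, except that she moves her optimum to the top. We first choose how each class orders the candidates. We then build additive penalties that respect these orders, and space the allocations so that the penalties become convex. Throughout, $d\ge5$ and $\bar S=[d]\setminus S$.

### 4.1 The Pool

Let $R=\{1,\dots,\lceil d/2\rceil\}$. Let $S_1,\dots,S_M$ be the subsets of $[d]$ of size $\lfloor d/2\rfloor+1$ that contain neither $R$ nor $\bar R$, and put $s=2^M$. The condition excludes $d$ sets if $d$ is even and $(d+3)/2$ sets if $d$ is odd. Hence $M=(1-o(1))W$ and $M\le W-4$.

| $d$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| $s$ | $2^6$ | $2^9$ | $2^{30}$ | $2^{48}$ | $2^{120}$ | $2^{200}$ |

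These sets have the following property.

> **(I)** For $h\le M$, each of $S_h$ and $\bar S_h$ meets $R$, meets $\bar R$, and meets $S_g$ for every $g\le M$ with $g\ne h$.

Indeed, $S_h$ meets $R$ and $S_g$ because the sizes add up to more than $d$. It meets $\bar R$ because $S_h\subseteq R$ would force $S_h=R$. The set $\bar S_h$ meets all three because $S_h$ contains none of them.

Give class $k$ the weight $\omega_k=2^d+2^{k-1}$, and let $\omega(S)=\sum_{k\in S}\omega_k$. Distinct sets have distinct weights, larger sets are heavier, and $R$ is the lightest set of its size. Number $S_1,\dots,S_M$ by decreasing weight, and let $S_{M+1}$ be the heavier of $R$ and $\bar R$. Then
$$\omega(\bar S_1)<\dots<\omega(\bar S_{M+1})<\omega(S_{M+1})<\dots<\omega(S_1).\tag{4.1}$$

Fix $q\ge1$. The candidates are indexed by $V=\{0,1\}^M\times[q]$. For $v\in\{0,1\}^M$, we call $\{v\}\times[q]$ *chain* $v$. Each class $k$ orders $V$ totally, by the following rules.

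- Suppose that $v$ and $w$ first differ at position $h$, with $v_h=1$ and $w_h=0$. Then $(v,i)$ is *below* $(w,j)$ if $k\in S_h$, and above it otherwise.
- Suppose that $i>j$. Then $(v,i)$ is below $(v,j)$ if $k\in S_{M+1}$, and above it otherwise.

Being lower will mean that class $k$ receives less bandwidth. For $y\in V$, let $r_k(y)$ be the position of $y$ in this order, counted from the top. The allocation indexed by $y$ is
$$x(y)=\big(\theta^{r_1(y)},\dots,\theta^{r_d(y)}\big)\in\mathrm{Link}_d,$$
where $0<\theta\le1/d$ will be chosen in Lemma 4.2. Let $P_q=\{x(y):y\in V\}$, so that $|P_q|=sq$.

### 4.2 The Teachers

A *peak vector* $p$ assigns a position $p_v\in[q]$ to each chain $v$. Its *default ranking* lists the chains in lexicographic order, best first. Within chain $v$, it lists the positions in the order
$$p_v,\ p_v-1,\ \dots,\ 1,\ p_v+1,\ \dots,\ q .$$
For $t\in\{0,1\}^M$, the *ranking $(p,t)$* is obtained from the default ranking by moving $(t,p_t)$ to the top.

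A *$k$-penalty* on a subset of $V$ is a real function that is strictly larger on elements that are lower in class $k$.

**Lemma 4.1.** Fix $p$ and $t$, and let $c=(t,p_t)$. There are functions $\psi_1,\dots,\psi_d:V\to[0,\infty)$ such that

1. $\psi_k$ vanishes at $c$ and at all elements above $c$ in class $k$;
2. $\psi_k$ is a $k$-penalty on the set consisting of $c$ and the elements below it in class $k$;
3. $\sum_k\psi_k$ strictly increases along the ranking $(p,t)$.

*Proof.* Partition $V\setminus\{c\}$ into groups. For $h\le M$, the group $G_h$ consists of the chains that first differ from $t$ at position $h$. The two remaining groups, which may be empty, are
$$G_-=\{(t,i):i<p_t\},\qquad G_+=\{(t,i):i>p_t\}.$$
In each class, a group lies entirely below or entirely above $c$. Let $T(G)$ be the set of classes in which $G$ lies below $c$. Then $T(G_h)=\bar S_h$ if $t_h=1$, and $T(G_h)=S_h$ if $t_h=0$. Also $T(G_-)=\bar S_{M+1}$ and $T(G_+)=S_{M+1}$.

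The default ranking lists the groups in this order:

- the groups $G_h$ with $t_h=1$, by increasing $h$;
- $G_-$, and then $G_+$;
- the groups $G_h$ with $t_h=0$, by decreasing $h$.

By (4.1), the integers $\omega(T(G))$ strictly increase along this list.

*Ranking within a group.* We claim that every group $G$ has $k$-penalties $\chi_k$, for $k\in T(G)$, whose sum strictly increases along the default ranking of $G$. For $G_-$ and $G_+$, take $\chi_k(t,i)=|i-p_t|$.

For $G_h$, put $T=T(G_h)$, and start with a single chain $v$ in $G_h$. By (I), there are classes $k\in T\cap S_{M+1}$ and $k'\in T\setminus S_{M+1}$. Let $\pi(i)\in[q]$ be the place of $i$ in the default ranking of this chain, and set
$$\chi_k(v,i)=qi+\pi(i),\qquad \chi_{k'}(v,i)=-qi .$$
The first function increases with $i$ and the second decreases, so they are penalties for their classes. Their sum is $\pi(i)$. Give each other class in $T$ any penalty with values in $(0,1/d)$. The total then increases along the default ranking of the chain.

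We now merge chains, working through the positions $g=M,M-1,\dots,h+1$. Let $U_0$ and $U_1$ be the unions of the chains of $G_h$ that have a given prefix of length $g-1$, followed by $0$ and by $1$ respectively. Suppose that both already have suitable penalties. We add a constant to each $\chi_k$ on $U_1$.

If $k\in S_g$, then $U_1$ is below $U_0$, and every sufficiently large constant gives a $k$-penalty on $U_0\cup U_1$. If $k\notin S_g$, every sufficiently negative constant does. By (I), $T$ contains a class of $S_g$. Raising the constant of that class further makes the sum on $U_1$ exceed the sum on $U_0$ everywhere, as the default ranking requires. This proves the claim.

*Joining the groups.* Within one group, we may multiply all penalties by a common positive factor and shift each by a constant. We may therefore assume that those of $G_h$ take values in
$$J_h=\Big(\frac1{d(h+1)},\frac1{dh}\Big),$$
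and that those of $G_-$ and $G_+$ take values in $J_{M+1}$. Define $\psi_k=\omega_k+\chi_k$ on each group $G$ with $k\in T(G)$, and $\psi_k=0$ elsewhere. Property 1 holds by definition.

For property 2, suppose that $G_h$ is below $c$ in class $k$. Then it is also below $G_-$, $G_+$ and every $G_g$ with $g>h$, and its interval $J_h$ lies to the right of theirs. The groups $G_-$ and $G_+$ are never both below $c$. Hence $\psi_k$ is a penalty across groups as well as within them.

For property 3, the sum $\sum_k\psi_k$ is zero at $c$. On a group $G$, it equals $\omega(T(G))$ plus a number in $(0,1)$ that increases along the default ranking. The integer parts order the groups correctly, and the fractional parts order each group. ∎

**Lemma 4.2.** If $\theta$ is small enough, every ranking $(p,t)$ is induced by a target that is admissible for $P_q$.

*Proof.* Take the functions of Lemma 4.1, which do not depend on $\theta$. Fix $k$. Let $\Delta_r$ be the increase of $\psi_k$ from position $r$ to position $r+1$ in class $k$. Then $\Delta_r=0$ for $r<r_k(c)$, and $\Delta_r>0$ for $r\ge r_k(c)$. Hence $\Delta_{r+1}\ge\theta\Delta_r$ for all $r$, once $\theta$ is small. There are finitely many triples $(p,t,k)$, so one $\theta$ serves for all.

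Let $\varphi_k$ interpolate the points $(x_k(y),\psi_k(y))$ linearly. Extend it linearly to the left and by zero to the right. Its slope on $[\theta^{r+1},\theta^r]$ is
$$-\frac{\Delta_r}{\theta^r(1-\theta)} .$$
By the choice of $\theta$, the slopes are nondecreasing from left to right. So $\varphi_k$ is convex and nonnegative, and it vanishes at $x_k(c)$. For $\zeta>0$, the target
$$O(x)=-\sum_{k=1}^d\Big(\varphi_k(x_k)+\zeta\,\big(x_k-x_k(c)\big)^2\Big)$$
is separable and strictly concave, with global maximum at $x(c)$. For small $\zeta$, it induces the ranking $(p,t)$. ∎

**Remark 4.3 (Increasing utilities).** Add a class $0$ that receives the spare capacity $x_0=1-\sum_{k\ge1}x_k$. Replace $O$ by
$$O+\lambda\sum_{k=0}^dx_k-\zeta'\big(x_0-x_0(c)\big)^2,$$
with $\lambda$ large and $\zeta'>0$ small. The ranking and the optimum are unchanged, and all $d+1$ utilities are now strictly increasing and strictly concave on $[0,1]$. Theorems 4.4 and 4.5 below therefore also hold with $d+1$ classes, increasing utilities and Pareto optimal candidates.

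### 4.3 Convergence

We first take $q=1$, so that each chain is a single candidate.

**Theorem 4.4.** Let $d\ge5$.

1. There is a simple PCS of $s$ candidates in $\mathrm{Link}_d$ in which every comparison of distinct candidates has informativeness $1$.
2. If $2n+3\le s$, there is a pool in $\mathrm{Link}_d$ on which every pool-based learner with $n$ queries has median quality at most $1-1/(2n+3)$ for some admissible teacher.

*Proof.* Use $P_1$ with the $s$ targets of Lemma 4.2. Teacher $t$ departs from the default answer to a comparison exactly when $t$ is its default loser. So the default answer discards one candidate. Each of the other answers discards at least the default winner. This proves part 1.

For part 2, keep any $2n+3$ candidates and choose $t$ uniformly among them. Fix the learner's coins, and consider its run against the default ranking. This run has at most $n$ losers and one output. If $t$ is none of these, the real run is identical and misses the optimum. The success probability is therefore at most $(n+1)/(2n+3)<1/2$. Averaging over the coins, the same bound holds for some fixed $t$. ∎

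With longer chains, the learner must locate the peak of a chain before it can test whether that peak is the optimum.

**Theorem 4.5.** Let $d\ge5$, $m\ge2$ and $q=2^m$. If $2n+1\le s(m-1)/4$, then every pool-based learner with $n$ queries on $P_q$ finds the optimum with probability less than $1/2$ for some admissible teacher.

*Proof.* Choose $t$ and all the $p_v$ independently and uniformly, and fix the learner's coins. Consider its run against the default ranking of $p$, which does not depend on $t$. Call each occurrence of a candidate $(v,i)$ in a query or as the output a *probe* of chain $v$. There are at most $2n+1$ probes. Chain $v$ is *hit* if $(v,p_v)$ is probed.

If chain $t$ is not hit, the run against the ranking $(p,t)$ is identical and fails. So the success probability is at most the expected number of hit chains, divided by $s$.

Imagine that each probe $(v,i)$ reveals whether $p_v$ is less than, equal to or greater than $i$. These outcomes determine the default answers. Indeed, the order between chains is fixed, and for $i<j$, position $i$ precedes position $j$ exactly when $p_v<j$.

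Fix a chain $v$ and the peaks of all other chains. Until $v$ is hit, its probes follow a fixed binary search tree. So its first $m-2$ probes hit it for at most $2^{m-2}-1<q/4$ values of $p_v$. In expectation, fewer than $s/4$ chains are hit this early. Every other hit chain receives at least $m-1$ probes. The success probability is therefore less than
$$\frac14+\frac{2n+1}{s(m-1)}\le\frac12 .$$
Averaging over the coins, the same holds for some fixed $(p,t)$. ∎

**Corollary 4.6.** For $d\ge5$ and every $n$, there is a pool in $\mathrm{Link}_d$ on which every pool-based learner with $n$ queries has, for some admissible teacher, median quality at most
$$1-\frac{2^{-8n/s}}{8s}.$$
In particular, no guarantee $1-C\beta^{-n}$ with $\beta>2^{8/s}$ holds for all pools, even if $C$ depends on $d$.

*Proof.* Apply Theorem 4.5 with $m=1+\lceil(8n+4)/s\rceil\le3+8n/s$. The pool has $s2^m\le8s\cdot2^{8n/s}$ candidates. ∎

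*Proof of the lower bound in Theorem 3.5.* Since $N\ge2^W\ge4s$, we can take $m=\lfloor\log(N/s)\rfloor\ge2$. Then $|P_q|\le N$ and $\log N<M+m+1\le(M+3)(m-1)$. Theorem 4.5 gives
$$2\,Q(\mathrm{Link}_d,N)+1>\frac{s\log N}{4(M+3)}=2^{(1-o(1))W}\log N. \qquad∎$$

The utilities above were chosen freely. The weighted logarithms of the BW scenario already give a singly exponential bound.

**Example 4.7.** Let $R_1,\dots,R_W$ be the subsets of $[d]$ of size $\lfloor d/2\rfloor$, and let $\ell_j=(2d)^j$. Allocation $x^j$ gives $e^{-\ell_j}$ to each class in $R_j$ and divides the remaining capacity equally among the other classes. The target $O_i(x)=\sum_kx^i_k\ln x_k$ has optimum $x^i$ on $\mathrm{Link}_d$.

For $j\ne i$, any class $k\in R_j\setminus R_i$ has $x^i_k\ge1/d$. Hence
$$\ell_j/d\le-O_i(x^j)\le\ell_j<\ell_{j+1}/d .$$
So every teacher ranks the candidates other than her own by index. The proof of Theorem 4.4 now applies to these targets, with $W$ in place of $s$.

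## 5 A Matching Learner

We label each candidate by the orthants in which one can find mixtures of better candidates. Separability forces these labels to differ, and there are only $2^{(1+o(1))W}$ possible labels.

Let $K$ have $F$ nonempty faces, including $K$ itself. The *face of a candidate* is the face that contains it in its relative interior. A single link has $F<2^{d+1}$. More generally, $d$ classes with fixed routes over $\ell$ links give $F\le2^{d+\ell}$.

### 5.1 Orthant Labels

**Definition 5.1 (Orthant label).** For a finite set $A\subset\mathbb R^d$ and a point $b$, let
$$\Sigma(A,b)=\{\sigma\in\{\pm1\}^d:\ \text{some } z\in\operatorname{conv}A\text{ has }\sigma_k(z_k-b_k)\ge0\text{ for all }k\}.$$
Let $\Lambda$ be the number of distinct subsets of $\{\pm1\}^d$ of this form, and let $B=F\Lambda$.

**Lemma 5.2.** $\log\Lambda\le(1+o(1))W$.

The proof is in Appendix A. The trivial bound $\Lambda\le2^{2^d}$ already gives a doubly exponential learner, and Lemma 5.2 sharpens the exponent.

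**Lemma 5.3.** Let $O$ be admissible with optimum $c$. Let $b$ be a candidate and let $A\subseteq P\setminus\{b\}$. Suppose that $b$, $c$ and all members of $A$ have the same face, and that $O(a)\ge O(b)$ for all $a\in A$. If $\sigma_k(b_k-c_k)\ge0$ for all $k$, then $\sigma\notin\Sigma(A,b)$.

*Proof.* The point $c$ is a local maximum of $O$ on the affine hull of its face. So $O$ has a supergradient $\lambda$ at $c$ that is orthogonal to this face. By separability, $\lambda_k$ is a supergradient of $u_k$ at $c_k$. The function
$$\varphi_k(\xi)=u_k(c_k)+\lambda_k(\xi-c_k)-u_k(\xi)$$
is therefore strictly convex, with its minimum at $c_k$. On the face, $O(x)=O(c)-\sum_k\varphi_k(x_k)$.

Suppose that $z\in\operatorname{conv}A$ witnesses $\sigma\in\Sigma(A,b)$. Then $b_k$ lies between $c_k$ and $z_k$ for every $k$. If $z\ne b$, it follows that $O(z)<O(b)$. But concavity gives $O(z)\ge\min_{a\in A}O(a)\ge O(b)$, a contradiction.

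If $z=b$, then $b$ is a convex combination of points different from $b$. Strict concavity gives $O(b)>\min_{a\in A}O(a)$, again a contradiction. ∎

**Lemma 5.4.** Let $c_1,\dots,c_r$ be distinct candidates. Suppose that each $c_j$ is the optimum of an admissible target $O_j$ with $O_j(c_1)\ge\dots\ge O_j(c_{j-1})$. Then $r\le B$.

*Proof.* The hypothesis passes to subsequences. It therefore suffices to show that $r\le\Lambda$ when all the $c_j$ have the same face. Let $\Sigma_j=\Sigma(\{c_1,\dots,c_{j-1}\},c_j)$.

For $i<j$, choose $\sigma$ with $\sigma_k(c_i-c_j)_k\ge0$ for all $k$. The point $c_i$ witnesses $\sigma\in\Sigma_j$. Lemma 5.3, applied to $O_j$ with $b=c_i$, gives $\sigma\notin\Sigma_i$. So the labels $\Sigma_j$ are distinct. ∎

### 5.2 The Algorithm

Lemma 5.4 bounds an analogue of the inference dimension of Kane et al. [9], and we use their sampling scheme. The learner keeps a set $U$ of survivors, initially $P$. Each round proceeds as follows.

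1. If $|U|\le2B$, find the best member of $U$ and discard the others.
2. Otherwise, draw $2B$ distinct members of $U$ uniformly. Sort them from best to worst, breaking ties by a fixed order on $P$.
3. Keep the first member of the sample and discard the rest of it. Keep an unsampled $c\in U$ exactly when some admissible target with optimum $c$ is nonincreasing along the sorted sample.

After $\lceil\log(N/\delta)\rceil$ rounds, the learner proposes and outputs a survivor.

**Theorem 5.5.** Let $0<\delta\le1/2$. For every pool of at most $N$ candidates in $K$ and every admissible teacher, this learner makes $O(B\log B\cdot\log(N/\delta))$ queries and outputs the optimum with probability at least $1-\delta$.

*Proof.* A round costs $O(B\log B)$ queries. The optimum always survives: it comes first if it is sampled, and otherwise the teacher's own target keeps it.

Consider any $2B+1$ candidates in sorted order. Those that would be kept if the other $2B$ were the sample form a sequence as in Lemma 5.4. There are at most $B$ of them. By symmetry, a uniformly chosen unsampled candidate is kept with probability at most $B/(2B+1)<1/2$.

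Hence each round at least halves the expectation of $|U|-1$. At the end this expectation is at most $\delta$, and Markov's inequality completes the proof. ∎

Taking $\delta=1/2$ and applying Lemma 5.2 proves the upper bound in Theorem 3.5.

### 5.3 Query Informativeness

The same labels extend the halving lemma of [16] to $d$ metrics.

**Theorem 5.6.** Every simple PCS with $N\ge2$ candidates in $K$ has a Compare query of informativeness at least
$$\frac{N}{2^{d+2}(d+1)B}.$$

*Proof.* Let $\tau$ be the largest informativeness. Every answer about two distinct candidates discards one of them, so $\tau\ge1$. For each such pair, fix an answer that discards at most $\tau$ candidates. Write $a\to b$ if this answer says that $a$ is at least as good as $b$.

Let $A_b$ be the set of candidates $a\ne b$ that have the same face as $b$ and satisfy $a\to b$. Some set $Z$ of at least $N/B$ candidates has a common face and a common label $\Sigma(A_b,b)=\Sigma$. Some $b\in Z$ satisfies $b\to c$ for at least $(|Z|-1)/2$ members $c$ of $Z$.

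For each such $c$, choose $\sigma(c)$ with $\sigma(c)_k(b_k-c_k)\ge0$ for all $k$. Since $b\in A_c$, we have $\sigma(c)\in\Sigma(A_c,c)=\Sigma$.

Fix $\sigma\in\Sigma$. By Carathéodory's theorem, $\sigma\in\Sigma(A',b)$ for some $A'\subseteq A_b$ with $|A'|\le d+1$. If $\sigma(c)=\sigma$, then Lemma 5.3 shows that $O_c(a)<O_c(b)$ for some $a\in A'$. So the fixed answer for the pair $\{a,b\}$ discards $c$. At most $(d+1)\tau$ candidates $c$ therefore have $\sigma(c)=\sigma$.

Summing over $\sigma$ gives $(|Z|-1)/2\le2^d(d+1)\tau$. Hence $N/B\le|Z|\le2^{d+2}(d+1)\tau$. ∎

On a single link, the guaranteed fraction is $2^{-(1+o(1))W}$. By Theorem 4.4(1), no fraction larger than $1/s=2^{-(1-o(1))W}$ can be guaranteed.

## 6 Related Work

**Comparative synthesis.** The framework, informativeness and the two-metric halving lemma are due to Wang et al. [16]. They also exhibit a candidate set of informativeness one, in which each target moves its own optimum to the top of a common ranking. Their example uses a target space that can fit every finite ranking. We determine how large such a set can be when the targets are separable and concave, and we add the chains that yield the factor $\log N$.

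**Learning from comparisons within a pool.** Jamieson and Nowak [8] study rankings by distance from an unknown point. Kane, Lovett, Moran and Zhang [9] introduce the inference dimension, which extends the star number of Hanneke and Yang [5]. They also use a common ranking to prove a linear lower bound for labeling points in $\mathbb R^3$. Cohen-Addad et al. [4] adapt this framework to linear optimization. The sampling argument of §5.2 comes from [4, 9]; the new ingredient is Lemma 5.4.

**Queries outside the pool.** For linear targets and arbitrary linear queries, the point location algorithm of Hopkins, Kane, Lovett and Mahajan [6] finds the best of $N$ points with $O(d\log^2d\log N)$ queries and bounded error. Scheinberg and Xiong [14] study optimization from preferences when arbitrary points may be compared. Those models give the learner queries that ours does not.

**Orders and monotone subsequences.** Lexicographic orders with varying signs are a classical source of doubly exponential bounds. They occur in de Bruijn's extension of the Erdős–Szekeres theorem (see [11]), and in the construction of Hajnal presented by Spencer [15], which takes its signs from an intersecting antichain. The orders of §4.1 adapt that idea. Our additions are the weights that realize a common ranking, the chains, and the passage to concave utilities. Lemma 5.4 parallels the labelings by set families used by Hoşten and Morris [7] and by Moshkovitz and Shapira [13].

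**Lopsided sets.** The orthants met by a convex set were studied by Lawrence [12]; see also [2, 3]. For down-sets, the estimate of Lemma 5.2 is Kleitman's theorem [10]. Balogh, Mészáros and Wagner [1] count lopsided sets of small VC dimension. We use Lemma 5.2 only as a tool, and include a proof in the style of the container method to keep the paper self-contained.

## 7 Conclusions

For separable strictly concave targets whose optimum lies in the pool, logarithmically many comparisons within the pool suffice on every fixed polytope. The best worst-case coefficient is $2^{(1+o(1))W}$ even on a single link, and the general convergence rate of [16] can persist for doubly exponentially many queries. Better worst-case guarantees must therefore restrict the utilities or the pool, or allow other queries. For weighted logarithms we have proved an exponential lower bound, and we do not know whether it is tight.

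## A Counting Orthant Labels

### A.1 Three Properties of Lopsided Sets

A set $\Sigma\subseteq\{\pm1\}^d$ *shatters* $X\subseteq[d]$ if its projection to $X$ is all of $\{\pm1\}^X$. It is *lopsided* (or *ample*) if it shatters exactly $|\Sigma|$ sets. We use the following published facts.

- The closed orthants met by a convex set form a lopsided set [12]. So every orthant label is lopsided.
- Complements and coordinate projections of lopsided sets are lopsided [2; 3, §3.1].
- Any two points of a lopsided set are joined, within the set, by a shortest path of the cube [2; 3, Theorem 3.2].

Let $f$ be the indicator of a lopsided set $\Sigma$. Write $x^k$ for $x$ with coordinate $k$ flipped, and $x^{kl}=(x^k)^l$. A *boundary edge* is a cube edge whose ends have different values. An ordered pair $(k,l)$ with $k\ne l$ is *forcing* at $x$ if $f(x^k)=f(x^l)\ne f(x^{kl})$.

**(P1)** *There are at most $\lceil d/2\rceil W$ boundary edges.*

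The number of edges inside $\Sigma$ in direction $k$ is $|\Sigma|$ minus the size of the projection that deletes $k$. This projection is lopsided, so the difference equals the number of shattered sets that contain $k$. The number of boundary edges is therefore
$$\sum_{X\text{ shattered}}(d-2|X|)\le\sum_{i<d/2}(d-2i)\binom di=\lceil d/2\rceil W .$$

**(P2)** *If $(k,l)$ is forcing at $x$, then $f(x)=f(x^k)$.*

The points $x^k$ and $x^l$ are joined by a path of length two on which $f$ is constant. This path must pass through $x$.

**(P3)** *At most $2\sum_{i\le D}\binom di$ points have at most $D$ neighbors of their own value.*

For $x\in\Sigma$, let $Y=\{k:x^k\in\Sigma\}$. By the shortest path property, every other point of $\Sigma$ differs from $x$ somewhere in $Y$. So on $\Sigma$, the polynomial $\prod_{k\in Y}(1+x_kz_k)/2$ in $z$ is the indicator of $x$. These indicators are linearly independent. Those with $|Y|\le D$ are multilinear of degree at most $D$, so there are at most $\sum_{i\le D}\binom di$ of them. The same argument applies to the complement of $\Sigma$.

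### A.2 Proof of Lemma 5.2

We bound the number of lopsided sets by encoding them. Fix $0<\gamma<1/10$, put $\eta=\gamma^4$, and let $d\to\infty$. Implicit constants may depend on $\gamma$. Call a point $x$ *loose* if

- each of the two values is taken by at least $(1/2-\eta)d$ neighbors of $x$, and
- at most $\eta d^2$ ordered pairs are forcing at $x$.

*Step 1: predicting the points that are not loose.* Let $\Gamma$ contain each point of the cube independently with probability $\rho=d^{-3/5}$. Given $f$ on $\Gamma$, a decoder treats each point $x$ as follows.

1. If some pair forcing at $x$ has $x^k,x^l,x^{kl}\in\Gamma$, it predicts $f(x)$ by (P2).
2. Otherwise, if more than $(1/2+\eta/2)\rho d$ neighbors of $x$ in $\Gamma$ share a value, it predicts that value (the smaller one if both qualify).
3. Otherwise it abstains.

Call $x$ *exceptional* if the prediction is wrong, or if the decoder abstains although $x$ is not loose.

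By (P3) and Hoeffding's inequality, all but $2^{d+1}e^{-\eta^2d/8}$ points have more than $(1/2-\eta/4)d$ neighbors of their own value. By Chernoff's bound, each such point is mispredicted with probability $e^{-\Omega(\rho d)}$. Likewise, if $x$ fails the first condition of looseness, the decoder abstains with probability $e^{-\Omega(\rho d)}$.

If $x$ fails the second condition, there are at least $\eta d^2/2$ forcing triples $\{x^k,x^l,x^{kl}\}$. The expected number contained in $\Gamma$ is $\mu\ge\eta d^{1/5}/2$. At most $d^3$ pairs of triples intersect, and each such pair lies in $\Gamma$ with probability $\rho^5=d^{-3}$. By Janson's inequality, the decoder abstains with probability at most $e^{-\mu+1}$.

The expected number of exceptional points is thus $2^de^{-\Omega(d^{1/5})}$. By Markov's inequality, with probability at least $1/2$ we have $|\Gamma|\le4\rho2^d$ and at most $2^d/d$ exceptional points. Fix one $\Gamma$ for which this holds for at least half of all lopsided sets. It suffices to encode those.

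Record $f$ on $\Gamma$, the set of exceptional points, and their values. This takes $O(\rho2^d+2^d\log d/d)=o(W)$ bits. The decoder now knows the set $A$ of nonexceptional points at which it abstained, and it knows $f$ outside $A$. Every point of $A$ is loose, so it meets at least $(1/2-\eta)d$ boundary edges. By (P1), $|A|\le3W$.

*Step 2: the loose neighbors of a loose point nearly agree.* Let $x$ be loose, and let $n_0$ and $n_1$ count its loose neighbors of each value. Let $e_k$ be the number of $l$ for which $(k,l)$ is forcing at $x$.

Suppose that $x^k$ is loose. At least $(1/2-\eta)d-1-e_k$ indices $l\ne k$ satisfy $f(x^l)=f(x^k)=f(x^{kl})$. On the other hand, $x^k$ has at most $(1/2+\eta)d$ neighbors of its own value. So at most $2\eta d+1+e_k$ indices $l$ satisfy $f(x^l)\ne f(x^k)=f(x^{kl})$.

If two loose neighbors $x^k$ and $x^l$ have different values, then $x^{kl}$ agrees with one of them. Hence
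$$n_0n_1\le\sum_k(2\eta d+1+e_k)\le3\eta d^2+d\le4\eta d^2,$$
and so $\min(n_0,n_1)\le2\gamma^2d$.

*Step 3: encoding $f$ on $A$.* As long as some $x\in A$ has at least $\gamma d$ neighbors in $A$ that are not yet in a block, take the first such $x$ and make those neighbors a new block. The blocks depend only on $A$, and there are at most $3W/(\gamma d)=o(W)$ of them.

By Step 2, the minority value occupies at most a fraction $2\gamma$ of each block. So $f$ on all the blocks takes at most $3H(2\gamma)W+o(W)$ bits, where $H$ is the binary entropy.

Let $A'$ be the rest of $A$. Each point of $A'$ has fewer than $\gamma d$ neighbors in $A'$. It therefore meets at least $(1/2-\eta-\gamma)d$ boundary edges that leave $A'$. These edges are distinct for distinct points, so (P1) gives
$$|A'|\le\frac{(1+o(1))W}{1-2\eta-2\gamma}.$$
Record $f$ on $A'$ with one bit per point. In total,
$$\log\Lambda\le\Big(\frac1{1-2\eta-2\gamma}+3H(2\gamma)+o(1)\Big)W .$$
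Letting $\gamma\to0$ proves the lemma. ∎
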